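# Marginal Transfer Learning from Tasks of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In domain generalization by marginal transfer, a learner receives $N$ training tasks of $n$ examples each, and must classify the points of a new task knowing only its feature distribution. Blanchard, Deshmukh, Dogan, Lee and Scott showed that the optimal risk is attained when both $N$ and $n$ diverge. We determine exactly how far the requirement on $n$ can be relaxed when tasks come from $K$ unknown domains with distinct marginals. With $K-1$ examples per task, every learner can be forced arbitrarily close to random guessing. With $K$ examples the Bayes risk is attainable, although identifying the domains takes $2K-1$.

We also find the minimax excess hinge risk, up to constant factors, as a function of $N$ and of the separation between the marginals. It decays as $N^{-1/4}$ for $K\le n\le 2K-3$ and as $N^{-1/2}$ for $n\ge 2K-2$. Two labels per task suffice for the optimal rates. With only one, the threshold moves to $2K-2$ and the required number of tasks is squared. Finally, if any $r$ of the marginals are linearly independent, the threshold is exactly $\lceil (2K-1)/r\rceil$.

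## 1. Introduction

Domain generalization (DG) asks for a classifier for a new task from which no labels are available, given labeled data from related tasks. In the marginal transfer approach of Blanchard et al. (2011, 2021), the learner outputs a function $f(P_X,x)$ of the new task's feature distribution and of the point to be classified. Its *idealized risk* is its expected loss when the test marginal $P_X$ is known exactly.

The training marginals are not known exactly, since each is seen through only $n$ points. Blanchard et al. (2021, Corollary 16) account for this with an error bound of order $N^{-1/2}+n^{-\alpha/2}$, where $\alpha\le 1$. Their consistency result therefore needs $n\to\infty$, and their bound suggests keeping at least about $N$ points per task. Yet training tasks can be numerous and small, as when many patients each contribute a few annotated measurements. No single task then reveals its marginal, or even which other tasks resemble it.

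We study how small the tasks can be when they are drawn from at most $K$ unknown, nonparametric domains. We assume that the marginal determines the domain. This is the condition under which Blanchard et al. (2021, Lemma 9) show that marginal transfer can match the Bayes classifier of every task.

A natural strategy is to estimate the domains first and then match the test marginal to one of them. This requires $n\ge 2K-1$ (Vandermeulen and Scott, 2019). We show that prediction is possible well before identification. Our results are (1) the exact threshold $n=K$ for consistency; (2) matching upper and lower bounds on the excess risk for every fixed $n$, which reveal an intermediate phase with rate $N^{-1/4}$; (3) the exact effect of the number of labels per task; and (4) the exact threshold under linear independence of the marginals. The rates rest on a quadratic moment identity, which relates one pair of domains in two mixtures without matching the others.

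## 2. Motivating Examples: Tasks on Two Points

Fix two feature values $x_0,x_1$. Both examples below have noiseless labels and zero idealized Bayes risk.

**The kernel machine fails at every fixed $n$.** With probability $w=2^{-n-2}$, let a task be the point mass at $(x_1,+1)$. Otherwise let it be uniform on $\{(x_0,-1),(x_1,-1)\}$. A sample whose features all equal $x_1$ is more likely to come from the second domain. Hence any learner that is consistent for the hinge risk on samples of size $n$ has $\hat f(\delta_{x_1},x_1)\to-1$, and misclassifies the first domain. This applies to the kernel machine of Blanchard et al. (2021, Corollary 14). We will see that $n=2$ suffices for a different learner.

**Every learner fails if $n<K$.** Let $0<\beta<1/K$ and $t_i=1-\beta i$ for $i=0,\dots,K-1$. Let $\mu_+$ and $\mu_-$ give weights proportional to $\binom{K-1}{i}/t_i$ to the domains
$$P_i^{\pm}=(1-t_i)\,\delta_{(x_0,+1)}+t_i\,\delta_{(x_1,\pm(-1)^i)} .$$
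A sample without $x_1$ has the same probability under both. For a sample with $s\ge1$ copies of $(x_1,y)$ and $n-s$ copies of $(x_0,+1)$, the difference of the two probabilities is proportional to
$$\sum_{i=0}^{K-1}(-1)^i\binom{K-1}{i}t_i^{s-1}(1-t_i)^{n-s}.$$
This is a finite difference of order $K-1$ of a polynomial of degree $n-1\le K-2$, so it vanishes. The training data thus have the same law under $\mu_+$ and $\mu_-$, while the labels at $x_1$ are opposite in every domain. For any learner and any $N$, the misclassification rate averaged over $\mu_\pm$ is at least $(1-K\beta)/2$, and the averaged hinge risk is at least $1-K\beta$.

In particular, the condition $n\to\infty$ cannot be dropped from a distribution-free guarantee.

## 3. Formal Setting and General Results

Let $\mathcal X$ be a compact metric space, $\mathcal Y=\{-1,1\}$, and $\ell(t,y)=\max(0,1-yt)$. A *domain* is a distribution $P$ on $\mathcal X\times\mathcal Y$, with marginal $P_X$. We write $P\phi=\int\phi\,dP$ and $\mathcal R(g,P)=\mathbb E_P[\ell(g(X),Y)]$, and let $\mathcal R^*(P)$ be the infimum over measurable $g$.

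We use a kernel $k_X$ for classifiers and a kernel $k'_X$ for comparing marginals. Let $\mathcal B_R$ be the ball of radius $R$ in the RKHS of $k_X$, and $\mathcal B'$ the unit ball in the RKHS of $k_X'$. The distance between the mean embeddings of two marginals is
$$\gamma(P,P')=\sup_{v\in\mathcal B'}|P_Xv-P'_Xv| .$$
The first assumption below holds throughout. The second is used only for lower bounds.

**(K-Bounded)** The kernels $k_X$ and $k'_X$ are continuous and bounded by $1$.

**(Two-Point)** There are $x_0,x_1\in\mathcal X$ with $\kappa:=\|k'_X(x_0,\cdot)-k'_X(x_1,\cdot)\|>0$, such that every element of $\{-1,1\}^2$ equals $(g(x_0),g(x_1))$ for some $g\in\mathcal B_R$.

For universal kernels, any two distinct points satisfy **(Two-Point)** once $R$ is large enough.

### 3.1 Data Generation Model

Domains $P^{(1)},\dots,P^{(N)}$ are drawn independently from a meta-distribution $\mu$ and are not observed. Task $i$ consists of $n$ independent draws $(X_{il},Y_{il})$ from $P^{(i)}$. The learner sees all $n$ features and the first $m$ labels, where $1\le m\le n$. The case $m=n$ is the two-stage generative model of Blanchard et al. (2021).

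For $K\ge2$ and $0<\Delta\le1$, let $\mathcal M_K(\Delta)$ be the set of $\mu$ with at most $K$ atoms, any two of which satisfy $\gamma(P,P')\ge\Delta$. The weights may be arbitrarily small.

### 3.2 Idealized Risk and Minimax Rates

The idealized risk and our benchmark are
$$\mathcal E^\infty(f)=\mathbb E_{P\sim\mu}\,\mathcal R(f(P_X,\cdot),P),\qquad \mathcal R_R^*(\mu)=\mathbb E_{P\sim\mu}\min_{g\in\mathcal B_R}\mathcal R(g,P).$$
The benchmark picks the best classifier separately for each domain. The minimax excess risk, over all possibly randomized learners, is
$$\mathcal V=\inf_{\hat f}\ \sup_{\mu\in\mathcal M_K(\Delta)}\Big(\mathbb E\,\mathcal E^\infty(\hat f)-\mathcal R^*_R(\mu)\Big).$$
Define
$$
\omega_\Delta(\eta)=\begin{cases}
\dfrac{\eta}{\Delta^{K-1}}+\sqrt{\dfrac{\eta}{\Delta^{2K-1-n}}} & \text{if } m\ge2 \text{ and } K\le n\le 2K-3,\\[3mm]
\eta/\Delta^{K-1} & \text{if } m\ge2 \text{ and } n\ge 2K-2,\\[1mm]
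\eta/\Delta^{2K-2} & \text{if } m=1 \text{ and } n\ge 2K-2,\\[1mm]
1&\text{otherwise.}
\end{cases}
$$
We call $(n,m)$ *learnable* in the first three cases.

**Theorem 1 (Minimax rates).** *Assume **(K-Bounded)** and **(Two-Point)**. There are $c,C>0$, depending only on $K,n,R,\kappa$, such that for all $N\ge1$ and $0<\Delta\le\kappa/(32K)$,*
$$c\,\min\{1,\omega_\Delta(N^{-1/2})\}\ \le\ \mathcal V\ \le\ C\,\min\{1,\omega_\Delta(N^{-1/2})\}.$$

**Remark 2.** Fix a small target excess risk and let $\Delta\to0$. With two labels per task, the number of tasks needed is of order $\Delta^{-(2K-2)}$ for every fixed $n\ge K$. Further labels affect only the constant. With one label and $n\ge 2K-2$, it is of order $\Delta^{-(4K-4)}$.

Call a learner *consistent* on a class if $\mathbb E\,\mathcal E^\infty(\hat f)\to\mathbb E_{P\sim\mu}\mathcal R^*(P)$ for every $\mu$ in the class, as $N\to\infty$ with $n$ and $m$ fixed.

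**Corollary 3 (Threshold for consistency).** *Suppose $|\mathcal X|\ge2$ and both kernels are universal. A learner that is consistent on all mixtures of at most $K$ domains with distinct marginals exists if and only if $(n,m)$ is learnable. For fully labeled tasks, this means $n\ge K$.*

Both statements are proved in Section 6.

### 3.3 Linearly Independent Marginals

For $2\le r\le K$, let $\mathcal M_{K,r}$ be the set of $\mu$ with at most $K$ atoms, any $r$ or fewer of which have linearly independent marginals. The case $r=2$ just says that the marginals are distinct.

**Theorem 4.** *Suppose $|\mathcal X|\ge r$ and $m=n$. A learner that is consistent on $\mathcal M_{K,r}$ exists if and only if $rn\ge 2K-1$.*

The proof is in Appendix A.3.

## 4. Related Work

### 4.1 Prediction vs. Identification

Our training data form a mixture model with grouped samples. Groups of size $2K-1$ are necessary and sufficient to identify $K$ components. This was shown for binomial mixtures by Teicher (1963), for large alphabets by Rabani et al. (2014), and in general by Vandermeulen and Scott (2019). If any $r$ components are linearly independent, the sharp condition is $(r-1)n\ge2K-1$ (Vandermeulen and Saitenmacher, 2022). The last authors also note that transfer learning at fixed $n$ is little explored. Theorem 4 shows that for marginal transfer the factor $r-1$ becomes $r$.

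The rates differ as well. In one-parameter mixtures, the minimax error in locating $K$ components is of order $N^{-1/(4K-2)}$ (Heinrich and Kahn, 2018). Resolving them at scale $\Delta$ therefore takes about $\Delta^{-(4K-2)}$ groups, compared with the $\Delta^{-(2K-2)}$ tasks of Remark 2. Gordon et al. (2020) give an efficient identification algorithm for groups of size $2K$.

Several of our tools are borrowed. Lower bounds by moment matching are standard in the works above, and comparing mixtures through interpolating polynomials follows Wu and Yang (2020). The threshold $n=K$ reflects a classical fact of Cayley–Bacharach type: up to $2n+1$ points in the plane impose independent conditions on polynomials of degree $n$, unless $n+2$ of them are collinear (Eisenbud et al., 1996). That fact suggested our approach, but gives neither the rates nor the role of labels. The use of partitions into independent sets for interpolation, in Appendix A.3, appears in Nagel and Trok (2020).

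### 4.2 Other Problems with Small Samples per Task

In distribution regression, the analyses of Szabó et al. (2016) and Bachoc et al. (2023) let the sample size per distribution diverge. Cesa-Bianchi et al. (2010) learn kernel predictors under analytic losses from a random, unbounded number of noisy copies of each input. They also show that one copy is insufficient. Aliakbarpour et al. (2024) learn a shared representation from very small tasks, but their learner receives labels from the new task.

### 4.3 Prior Work on Domain Generalization

Dwork et al. (2025) characterize the number of domains needed to learn one classifier that works across domains. Zhu et al. (2025) bound the gaps between the Bayes risks of pooled, domain-informed and fully informed classifiers. We know of no earlier work that determines the smallest task size at which the idealized Bayes risk can be attained.

## 5. Learning Algorithm

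Since $\mu$ need not be identifiable, the algorithm does not commit to one estimate of it. It fits a mixture for each test marginal, asking that one of its heavier components be close to that marginal.

For $g\in\mathcal B_R$, put $h_g(x,y)=\ell(g(x),y)/(1+R)\in[0,1]$. Let
$$I=\{(a,j)\in\mathbb Z_{\ge0}^2:\ j\le\min(m,2),\ \ a+j\le\min(n,2K-2)\}.$$
For $(a,j)\in I$, $v\in\mathcal B'$ and $g\in\mathcal B_R$, the moment $\mathbb E_{P\sim\mu}[(P_Xv)^a(Ph_g)^j]$ has the unbiased estimate
$$\frac1N\sum_{i=1}^N\ \prod_{l=1}^{j}h_g(X_{il},Y_{il})\prod_{l=j+1}^{j+a}v(X_{il}).\tag{1}$$
Let $d(\mu,\mu')$ be the supremum over $(a,j,v,g)$ of the absolute difference between the moments of $\mu$ and $\mu'$. Let $\hat d(\mu')$ be the same supremum with (1) in place of the moments of $\mu$.

A *candidate* is a pair $(\mu',P')$, where $\mu'\in\mathcal M_K(\Delta)$ and $P'$ is an atom of $\mu'$. Given $\rho>0$ and a test marginal $Q$, its score is
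$$J_Q(\mu',P')=\frac{1+\big(\hat d(\mu')+\gamma(P',Q)\big)/\rho}{\sqrt{\mu'(\{P'\})}} .$$
The algorithm selects a candidate whose score is at most twice the infimum, and outputs
$$\hat f_\rho(Q,\cdot)\in\operatorname*{arg\,min}_{g\in\mathcal B_R}\mathcal R(g,P').\tag{2}$$

Both RKHS balls are compact in the supremum norm. Hence the minimum in (2) exists, and the score is continuous in the weights and, for weak convergence, in the atoms. To make the rule measurable, we select the first suitable candidate in a fixed dense sequence.

## 6. Learning Theoretic Study

In Sections 6.1 and 6.2 and in the appendix, $C$ denotes constants that depend only on $K$.

### 6.1 A Moment Identity

We first summarize a domain by two numbers: a statistic $\theta$ of its marginal and the risk $p$ of one classifier. Let
$$\pi=\sum_i w_i\delta_{(\theta_i,p_i)},\qquad \pi'=\sum_i w'_i\delta_{(\theta'_i,p'_i)}$$
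be probability measures with at most $K$ atoms each. Suppose that $\theta_1=\theta_1'=0$ and that all other abscissae are nonzero. Define $\sigma=\pi-\pi'$, $M_{a,j}=\int\theta^ap^j\,d\sigma$, and
$$q(t)=\prod_{i\ge2}\Big(1-\frac t{\theta_i}\Big)\prod_{i\ge2}\Big(1-\frac t{\theta'_i}\Big)=\sum_{l\ge0}q_lt^l .$$

**Lemma 5.** *With this notation,*
$$w_1w_1'\,(p_1-p_1')^2=\sum_{a,b\ge0}q_{a+b}\,\big(M_{a,1}M_{b,1}-M_{a,2}M_{b,0}\big).\tag{3}$$

**Proof.** Let
$$G(t,u)=\sum_{a,b}q_{a+b}t^au^b=\frac{tq(t)-uq(u)}{t-u}.$$
All abscissae are roots of $tq(t)$, so $G$ vanishes on any two distinct abscissae. If two different atoms in the combined list share a nonzero abscissa $t$, then $t$ is a multiple root of $q$, so $G(t,t)=0$. Finally, $G(0,0)=1$. An atom paired with itself contributes nothing to the following integral, and therefore
$$\iint(p-\tilde p)^2\,G(\theta,\tilde\theta)\,d\sigma(\theta,p)\,d\sigma(\tilde\theta,\tilde p)=-2w_1w_1'(p_1-p_1')^2 .$$
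Expanding the square and using the symmetry of $G$ gives (3). ∎

Since $\deg q\le2K-2$, the two moments in each product in (3) have degrees summing to at most $2K$. One of them has degree at most $K$, and none involves a power of $p$ above two. So if $\pi$ and $\pi'$ agree on everything visible from $K$ examples and two labels, then $p_1=p_1'$, however much their other atoms differ.

The next lemma, proved in Appendix A.1, is the quantitative form of this observation.

**Lemma 6.** *Let $(n,m)$ be learnable. Suppose in addition that $\pi,\pi'$ are supported on $[-1,1]\times[0,1]$, and that within each measure the abscissae are at least $D$ apart, where $0<D\le1$. If $|M_{a,j}|\le\eta$ for all $(a,j)\in I$, then*
$$\sqrt{w_1w_1'}\,|p_1-p_1'|\le C\,\omega_D(\eta).$$

### 6.2 Upper Bounds

**Proposition 7.** *Let $(n,m)$ be learnable. Let $(\mu,P)$ and $(\mu',P')$ be candidates, in which $P$ and $P'$ have weights $w$ and $w'$. Then*
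$$\sqrt{ww'}\,\sup_{g\in\mathcal B_R}|Ph_g-P'h_g|\le C\,\omega_\Delta\big(d(\mu,\mu')+\gamma(P,P')\big).$$

**Proof.** For each pair of atoms belonging to the same mixture, normalize the difference of their mean embeddings. This gives at most $K^2$ unit vectors $e_l$. Following Bang (1951), choose signs $s_l$ that maximize the norm of $u=\sum_l s_le_l$. Comparison with a single sign change gives $\langle u,s_le_l\rangle\ge1$. Thus $v=u/\|u\|\in\mathcal B'$ satisfies $|\langle v,e_l\rangle|\ge K^{-2}$ for all $l$. If there are no pairs, take $v=0$.

Fix $g$. Map each atom $\tilde P$ of $\mu$ to $\big((\tilde P_Xv-P_Xv)/2,\ \tilde Ph_g\big)$, and each atom $\tilde P$ of $\mu'$ to $\big((\tilde P_Xv-P'_Xv)/2,\ \tilde Ph_g\big)$. Since $|P_Xv-P_X'v|\le\gamma(P,P')$, the binomial theorem shows that the image measures satisfy
$$|M_{a,j}|\le C\big(d(\mu,\mu')+\gamma(P,P')\big),\qquad (a,j)\in I.$$
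Apply Lemma 6 with $D=\Delta/(2K^2)$. ∎

**Lemma 8.** *For every $\mu$, we have $\mathbb E\,\hat d(\mu)^2\le C/N$.*

The proof is standard and is given in Appendix A.2.

The upper bound also covers finite test samples. Let $\mathcal E(f\mid n_T)$ be the expected average loss on a test task of $n_T$ points when $f$ is given their empirical marginal, and let $\mathcal E(f\mid\infty)=\mathcal E^\infty(f)$.

**Theorem 9 (Excess risk control).** *Let $(n,m)$ be learnable, $1\le n_T\le\infty$, and $\rho=N^{-1/2}+n_T^{-1/2}$. For every $\mu\in\mathcal M_K(\Delta)$,*
$$\mathbb E\,\mathcal E(\hat f_\rho\mid n_T)-\mathcal R^*_R(\mu)\le C(1+R)\,\omega_\Delta(\rho).$$

**Proof.** Fix a test domain $P$ of weight $w$. Let $Q$ be the marginal given to the algorithm, and $(\mu',P')$ the selected candidate. Put
$$\xi=\frac{\hat d(\mu)+\gamma(P,Q)}{\rho},\qquad \xi'=\frac{\hat d(\mu')+\gamma(P',Q)}{\rho}.$$
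The triangle inequality gives $d(\mu,\mu')+\gamma(P,P')\le\rho(1+\xi)(1+\xi')$. Also, $\omega_\Delta(t\rho)\le t\,\omega_\Delta(\rho)$ for $t\ge1$. By Proposition 7 and the selection rule,
$$\sup_g|Ph_g-P'h_g|\le C\omega_\Delta(\rho)\,J_Q(\mu,P)\,J_Q(\mu',P')\le 2C\omega_\Delta(\rho)\,\frac{(1+\xi)^2}{w}.$$
The excess risk of (2) on $P$ is at most $2(1+R)$ times the left side. Lemma 8 and $\mathbb E\gamma(P,Q)^2\le1/n_T$ give $\mathbb E\xi^2\le C$. Multiplying by $w$ and summing over the at most $K$ domains gives the stated bound for the population risk.

For finite $n_T$, the average test loss differs from the population risk by at most $(1+R)\sup_g|\hat Ph_g-Ph_g|$, where $\hat P$ is the empirical test distribution. Lemma 8, applied to $n_T$ tasks of size one from $P$, bounds its expectation by $C(1+R)n_T^{-1/2}$. This is absorbed because $\omega_\Delta(\rho)\ge\rho$. ∎

**Remark 10.** The tasks need only cluster around $K$ domains. Suppose $P\sim\mu$ can be coupled with $P_0\sim\mu_0\in\mathcal M_K(\Delta)$ so that $\gamma(P,P_0)+\sup_g|Ph_g-P_0h_g|\le\zeta$ almost surely. Then $d(\mu,\mu_0)\le2K\zeta$. The same proof, with $(\mu_0,P_0)$ as the comparison candidate, gives Theorem 9 with $\zeta$ added to $\rho$.

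### 6.3 Lower Bounds

In this subsection the assumptions of Theorem 1 hold, and constants may depend on $K,n,\kappa$.

**Lemma 11.** *Let $\pi,\pi'$ be probability measures on $[-2K,2K]^2$, each with at most $K$ atoms whose abscissae are at least $1/2$ apart. Suppose they have atoms $(t_0,p_0)$ and $(t_0,p_0')$ respectively, both of weight at least $w$. Put*
$$\eta=\max_{j\le m,\ a+j\le n}\ \Delta^a\,\Big|\int t^ap^j\,d(\pi-\pi')\Big| .$$
*There is a constant $c_*>0$ such that $\eta\le c_*N^{-1/2}$ implies $\mathcal V\ge w|p_0-p_0'|/(64K)$.*

**Proof.** Map $(t,p)$ to the domain
$$P(x_i,y)=\tfrac14\big(1+(-1)^i\theta+yu\big),\qquad \theta=\frac{4\Delta t}{\kappa},\qquad u=\frac{p-(p_0+p_0')/2}{16K},$$
where $i\in\{0,1\}$. Then $|\theta|,|u|\le1/4$, and two such domains are at distance $\gamma=2\Delta|t-t'|$. So the images $\mu,\mu'$ of $\pi,\pi'$ lie in $\mathcal M_K(\Delta)$.

Under such a domain, each observable outcome of a task has probability at least $8^{-n}$. This probability is a polynomial in $(\Delta t,p)$ with bounded coefficients, of total degree at most $n$ and of degree at most $m$ in $p$. The $\chi^2$ divergence between the laws of one task under $\mu$ and $\mu'$ is therefore at most $C\eta^2$. The Kullback–Leibler divergence for $N$ tasks is at most $CN\eta^2$. For small $c_*$, Pinsker's inequality bounds the total variation distance by $1/2$.

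If $\bar g$ denotes $g$ clipped to $[-1,1]$, then
$$\mathcal R(g,P)\ge1-\tfrac u2\big(\bar g(x_0)+\bar g(x_1)\big).$$
The Bayes risk $1-|u|$ is attained in $\mathcal B_R$, so all excess risks are nonnegative. The two distinguished domains have the same marginal and opposite values $\pm u_0$, where $u_0=|p_0-p_0'|/(32K)$. Hence the excess risks of any $f$ under $\mu$ and $\mu'$ sum to at least $2wu_0$. Integrating against the minimum of the two data laws gives $\mathcal V\ge wu_0/2$. ∎

We use a standard property of divided differences. For distinct nodes $z_1,\dots,z_L$, the numbers $\lambda_i=1/\prod_{j\ne i}(z_i-z_j)$ alternate in sign along the ordered nodes, and the one at the largest node is positive. For a polynomial $F$,
$$\sum_i\lambda_iF(z_i)=\frac{F^{(L-1)}(z)}{(L-1)!}\quad\text{for some $z$ between the extreme nodes.}\tag{4}$$
In particular, the sum vanishes if $\deg F\le L-2$. Below, $0<\epsilon\le1/8$.

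**Construction 1: alternating labels (all $n$ and $m$).** Let $\pi$ and $\pi'$ put weight $2^{1-K}\binom{K-1}{i}$ on $(i,(-1)^i\epsilon)$ and $(i,-(-1)^i\epsilon)$ respectively, for $0\le i\le K-1$. Their moments agree if $j$ is even or $a\le K-2$. Hence $\eta\le C\epsilon\Delta^{K-1}$. Taking the largest $\epsilon$ for which this bound meets the condition of Lemma 11 gives
$$\mathcal V\ge c\min\{1,\ N^{-1/2}\Delta^{-(K-1)}\}.$$

**Construction 2: points on a hyperbola ($K\le n\le2K-3$, all $m$).** Let $s=2K-1-n\ge2$. Take the following $2K$ nodes, of which the last group is empty when $s=2$:

- $n+1$ large nodes $1,2,\dots,n+1$;
- two middle nodes $\epsilon/2$ and $2\epsilon$;
- $s-2$ small nodes $\epsilon^2/l$, for $l=n+2,\dots,2K-2$.

To a node $z$ attach the point and coefficient
$$(t,p)=\Big(z+\frac{\epsilon^2}{z},\ z\Big),\qquad c_z=\frac{z^{s-1}}{\prod_{z'\ne z}(z-z')}.$$
By (4),
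$$\sum_zc_zz^e=0\qquad\text{for all integers } 1-s\le e\le n.\tag{5}$$
There are $K$ positive and $K$ negative coefficients. By (5) with $e=0$, the two groups have the same total absolute value $Z$. Let $\pi$ and $\pi'$ give weights $|c_z|/Z$ to the positive and negative groups respectively.

The middle nodes are adjacent, so they belong to different measures. They share the abscissa $5\epsilon/2$, and their ordinates differ by $3\epsilon/2$. The other abscissae are $l+\epsilon^2/l$ for $l=1,\dots,2K-2$, so the separation condition holds.

Counting factors of each size gives, uniformly in $\epsilon$,
$$|c_z|\asymp 1\ \text{(large)},\qquad |c_z|\asymp\frac{\epsilon^{s-1}}{\epsilon^{s-1}}=1\ \text{(middle)},\qquad |c_z|\asymp\frac{\epsilon^{2(s-1)}}{\epsilon^2\,\epsilon^{2(s-3)}}=\epsilon^2\ \text{(small)}.$$
Thus $Z\asymp1$, and the two middle atoms have weights bounded below.

For $a+j\le n$, the monomial $t^ap^j$ is a combination, with binomial coefficients, of terms $\epsilon^{2l}z^e$ with $0\le l\le a$ and $e=a+j-2l$. These exponents satisfy $-l\le e\le n$. By (5), only terms with $e\le-s$ contribute. For those terms $a\ge l\ge|e|\ge s\ge2$, and
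$$\sum_z|c_z|\,\epsilon^{2l}z^e\le\sum_z|c_z|\,(\epsilon^2/z)^{|e|}\le C\epsilon^2 .$$
The last step uses $\epsilon^2/z\le2\epsilon$ at the large and middle nodes. At the small nodes it uses $\epsilon^2/z\le 2K$ and $|c_z|\le C\epsilon^2$. Therefore $\eta\le C\epsilon^2\Delta^s$, and Lemma 11 gives
$$\mathcal V\ge c\min\{1,\ (N^{-1/2}\Delta^{-(2K-1-n)})^{1/2}\}.$$

**Construction 3: one label ($m=1$).** Take the $2K-1$ nodes $0$ and $l,\ l+\epsilon$ for $l=1,\dots,K-1$. Put $c_t=\epsilon/\prod_{t'\ne t}(t-t')$. These coefficients are bounded and sum to zero, with $c_l<0<c_{l+\epsilon}$ and $0<c_0\asymp\epsilon$. Define
$$Z\pi=(1+c_0)\,\delta_{(0,\,1/(1+c_0))}+\sum_lc_{l+\epsilon}\,\delta_{(l+\epsilon,\,0)},\qquad Z\pi'=\delta_{(0,1)}+\sum_l|c_l|\,\delta_{(l,0)},$$
where $Z\asymp1$ is the common total mass. The ordinates at $t=0$ differ by order $\epsilon$.

All moments with $j=1$ agree. By (4), those with $j=0$ agree for $a\le2K-3$, and otherwise differ by at most $C\epsilon$. If $n\le2K-3$, the data laws are identical and $\mathcal V\ge c$. If $n\ge2K-2$, then $\eta\le C\epsilon\Delta^{2K-2}$, so
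$$\mathcal V\ge c\min\{1,\ N^{-1/2}\Delta^{-(2K-2)}\}.$$

**Proof of Theorem 1.** The upper bound follows from Theorem 9 and from the choice $f=0$, which has risk $1$. The three constructions give the lower bound when $n\ge K$. For $n<K$, use the second example of Section 2 with $\beta=1/(2K)$. Its marginals are $\kappa/(2K)$-separated and its benchmark is zero, so $\mathcal V\ge1/2$. ∎

**Proof of Corollary 3.** If $(n,m)$ is learnable, apply Theorem 9 with $R=\log N$ and $\Delta=1/\log N$. Universality of $k'_X$ gives $\mu\in\mathcal M_K(\Delta)$ for large $N$, and universality of $k_X$ gives $\mathcal R_R^*(\mu)\to\mathbb E_\mu\mathcal R^*(P)$. Otherwise, Section 2 or Construction 3 supplies two fixed mixtures with the same data law, whose excess risks have a sum bounded away from zero. ∎

## 7. Discussion

Marginal transfer needs only the part of the meta-distribution that lies over the test marginal. For $K$ domains, this part can be learned from tasks about half as large as those needed to learn the whole mixture. The price is the rate $N^{-1/4}$, which persists until $n=2K-2$.

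Several questions remain. The rule (2) solves a nonconvex problem for each test task, and we make no claim of computational efficiency. We have not optimized the dependence of the constants on $K$, and the lower bounds treat $n$ as fixed. For $r\ge3$, Theorem 4 gives the threshold but not the rates.

## Appendix A. Remaining Proofs

### A.1 Proof of Lemma 6

We may assume $n\le2K-2$, since $I$ does not grow beyond this value. Subtract $p_1'$ from all ordinates. This multiplies $\eta$ by at most $4$, and gives $p_1'=0$ and $|p|\le1$ at all atoms. Put $\epsilon=|p_1|$.

Write $q=AB$, where $A(t)=\prod_{i\ge2}(1-t/\theta_i)$ and $B(t)=\prod_{i\ge2}(1-t/\theta_i')$. Let $L_i$, for $i\ge2$, be the Lagrange basis on the nodes $(\theta_i)_{i\ge2}$. We use the following facts.

- The coefficients of $q$ satisfy $|q_l|\le CD^{-l}$.
- $A$ and $B$ have degree at most $K-1$ and coefficients bounded by $CD^{1-K}$.
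- $L_i$ has degree at most $K-2$ and coefficients bounded by $CD^{2-K}$.
- Both $pB(\theta)$ and $\theta B(\theta)$ vanish at every atom of $\pi'$.

**Case $m=1$, $n=2K-2$.** Integrating $\theta BL_i$ and $pB$ against $\sigma$ gives
$$w_i|\theta_iB(\theta_i)|\le C\eta D^{3-2K}\quad(i\ge2),\qquad \Big|w_1p_1+\sum_{i\ge2}w_ip_iB(\theta_i)\Big|\le C\eta D^{1-K}.$$
Since $|\theta_i|\ge D$ for $i\ge2$, we get $w_1\epsilon\le C\eta D^{2-2K}$. By symmetry, the same bound holds for $w_1'\epsilon$, which proves this case.

**Case $m\ge2$, $K\le n\le2K-2$: a first bound.** Let $H_b(t)=\sum_aq_{a+b}t^a$. Then $H_b(0)=q_b$, and at a root $t$ of $q$ we have $H_b(t)=-\sum_{l<b}q_lt^{l-b}$. Hence
$$|H_b|\le CD^{-b}\quad\text{at every abscissa.}\tag{6}$$

For $j\in\{1,2\}$, let $S_j=\sum_{a,b}q_{a+b}M_{a,j}M_{b,2-j}$. Identity (3) reads $w_1w_1'\epsilon^2=S_1-S_2$. Put $s=2K-1-n$, so that $1\le s\le n$, and put $a_0=s-j$ and $b_0=s-2+j$. Split $S_j$ using
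$$1=\mathbf 1_{\{a\le a_0\}}+\mathbf 1_{\{b\le b_0\}}-\mathbf 1_{\{a\le a_0,\ b\le b_0\}}+\mathbf 1_{\{a>a_0,\ b>b_0\}} .$$
If $a\le a_0$, then $(a,j)\in I$. If $b\le b_0$, then $(b,2-j)\in I$. If $a>a_0$, $b>b_0$ and $a+b\le2K-2$, then
$$a\le2K-3-b_0=n-j,\qquad b\le2K-3-a_0=n-2+j,$$
so both indices are in $I$. The last two indicators thus contribute at most $C\eta^2D^{2-2K}$, and
$$|S_j|\le\sum_{a\le a_0}\Big|M_{a,j}\int H_a\,p^{2-j}d\sigma\Big|+\sum_{b\le b_0}\Big|M_{b,2-j}\int H_b\,p^{j}d\sigma\Big|+C\eta^2D^{2-2K}.\tag{7}$$
Since $a_0,b_0\le s$, (6) gives
$$w_1w_1'\epsilon^2\le C\big(\eta D^{-s}+\eta^2D^{2-2K}\big).$$
This is the claim for $n\le2K-3$.

**Case $m\ge2$, $n=2K-2$: removing the square root.** By symmetry, we may arrange that $w_1\le w_1'$ before translating the ordinates. Here $s=1$, $M_{0,0}=0$ and $\int H_0\,p\,d\sigma=w_1p_1$. So (7) gives
$$w_1w_1'\epsilon^2\le C\Big(\eta w_1\epsilon+\eta\Big|\int H_1\,p^2d\sigma\Big|+\eta^2D^{2-2K}\Big).\tag{8}$$
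Decompose
$$H_1(t)=\frac{q(t)-1}{t}=\frac{B(t)-1}{t}+B(t)\,\frac{A(t)-1}{t}.$$
After multiplication by $p^2$, the first term has degree at most $K\le n$, so its integral is at most $C\eta D^{1-K}$ in absolute value. The second term, multiplied by $p^2$, vanishes on the support of $\pi'$. On the support of $\pi$, the polynomial $(A(t)-1)/t$ is bounded by $K/D$. The second term therefore contributes at most
$$\frac KD\Big(w_1\epsilon+\sum_{i\ge2}w_i|p_iB(\theta_i)|\Big).$$
Integrating $pBL_i$, which has degree at most $2K-2$, gives
$$|w_ip_iB(\theta_i)+w_1p_1L_i(0)|\le C\eta D^{3-2K}.$$
Combining these estimates with $|L_i(0)|\le CD^{2-K}$, we obtain
$$\Big|\int H_1\,p^2d\sigma\Big|\le C\big(w_1\epsilon D^{1-K}+\eta D^{2-2K}\big).$$
Set $x=\sqrt{w_1w_1'}\,\epsilon\ge w_1\epsilon$ and $y=\eta D^{1-K}$. Then (8) gives $x^2\le C(xy+y^2)$, and hence $x\le Cy$. ∎

### A.2 Proof of Lemma 8

We use symmetrization, contraction and the Efron–Stein inequality (Boucheron et al., 2013). For a class $\mathcal F$ of functions of one task, let $\operatorname{Rad}(\mathcal F)$ be its expected Rademacher average over $N$ tasks, without absolute values.

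Each factor in (1) ranges over a class of $[-1,1]$-valued functions with $\operatorname{Rad}\le N^{-1/2}$, by the standard bound for RKHS balls and contraction. For two classes of $[-1,1]$-valued functions, the identity $uv=((u+v)^2-(u-v)^2)/4$ and contraction give
$$\operatorname{Rad}(\mathcal F\cdot\mathcal G)\le2\operatorname{Rad}(\mathcal F)+2\operatorname{Rad}(\mathcal G).$$
There are at most $2K-2$ factors, so each product class has $\operatorname{Rad}\le CN^{-1/2}$.

For each $(a,j)$, the two one-sided suprema of the deviations thus have means in $[0,CN^{-1/2}]$. Changing one task changes them by at most $2/N$, so their variances are at most $2/N$. Summing their second moments over $I$ proves the lemma. ∎

### A.3 Proof of Theorem 4

Write $\Lambda(\mu)=\mathbb E_{P\sim\mu}P^{\otimes n}$ for the law of one task.

**Step 1: uniqueness over a given marginal.** Suppose $rn\ge2K-1$. Let $\mu,\mu'\in\mathcal M_{K,r}$ satisfy $\Lambda(\mu)=\Lambda(\mu')$, and let $P,P'$ be respective atoms with $P_X=P'_X$. We show that $P=P'$. Note that every linear functional on a finite-dimensional space of measures is given by integration against a continuous function.

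If $n\le2$, then $n=2$ and $r=K$. Choose $\phi$ with $P'\phi=1$ and with zero integral under the other atoms of $\mu'$. Integrating one coordinate of $\Lambda(\mu)=\Lambda(\mu')$ against $\phi$ shows that $P'$ lies in the span of the atoms of $\mu$. Taking marginals is injective on that span, so $P=P'$.

Now let $n\ge3$ and suppose $P\ne P'$. Then $P$ is not an atom of $\mu'$. Let $S$ be the union of the two supports. We use the theorem of Horn (1955): a finite family of vectors can be split into $n$ linearly independent subfamilies if and only if every subfamily $T$ satisfies $|T|\le n\dim\operatorname{span}T$. Apply it to $S\setminus\{P\}$ modulo the span of $P$.

If such a splitting existed, there would be functions $\phi_1,\dots,\phi_n$ with $P\phi_l=1$, where $\phi_l$ has zero integral under every member of the $l$th part. The function $\phi_1\otimes\dots\otimes\phi_n$ would have positive integral under $\Lambda(\mu)$ and zero integral under $\Lambda(\mu')$, which is impossible.

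So there is a subspace $L\ni P$, of dimension $j+1\ge2$, that contains at least $nj+2$ members of $S$. Since $nj+2>2(j+1)$, it contains $j+2$ atoms of one mixture. These are dependent, so $j\ge r-1$. Also $nj+2\le2K\le rn+1$, so $j=r-1$. Thus $L$ is spanned by $r$ atoms with independent marginals. Taking marginals is injective on $L$, and hence $P'\notin L$.

In the same way, there is an $r$-dimensional subspace $L'\ni P'$ that contains at least $n(r-1)+2$ members of $S$. The intersection $L\cap L'$ has dimension at most $r-1$, so it contains at most $r-1$ atoms of each mixture. Therefore
$$|S|\ge2\big(n(r-1)+2\big)-2(r-1)=rn+2+(n-2)(r-2)>2K,$$
a contradiction.

**Step 2: a consistent learner.** Let $d_{\rm BL}$ be the bounded Lipschitz metric, and $\hat\Lambda$ the empirical distribution of the $N$ tasks. Since the sample space is compact, $\sup_\mu\mathbb E\,d_{\rm BL}(\hat\Lambda,\Lambda(\mu))\to0$.

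Parametrize pairs $(\mu,P)$, with $\mu\in\mathcal M_{K,r}$ and $P$ an atom, by the number of atoms, the weights and the atoms, listing $P$ first. Positivity of weights and independence of marginals are open conditions. The pairs thus form an open subset of a compact metric space, and so an increasing union of nonempty compact sets $\mathcal C_l$. By Step 1 and compactness, there is $\eta_l>0$ such that, for pairs in $\mathcal C_l$,
$$d_{\rm BL}(\Lambda(\mu),\Lambda(\mu'))+d_{\rm BL}(P_X,P'_X)\le3\eta_l\quad\Longrightarrow\quad d_{\rm BL}(P,P')\le l^{-2}.\tag{9}$$
Let $l=l(N)\to\infty$ slowly enough that $\sup_\mu\mathbb P\big(d_{\rm BL}(\hat\Lambda,\Lambda(\mu))>\eta_l\big)\to0$.

Given $Q$, select the first pair in a dense sequence of $\mathcal C_l$ that minimizes $d_{\rm BL}(\hat\Lambda,\Lambda(\mu'))+d_{\rm BL}(P'_X,Q)$ to within $\eta_l$. Predict with the best $l$-Lipschitz function $\mathcal X\to[-1,1]$ for $P'$.

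Each true pair $(\mu,P)$ eventually lies in $\mathcal C_l$. For $Q=P_X$, the premise of (9) then holds with probability tending to one. On that event, the risk on $P$ is within $O(1/l)$ of that of the best such Lipschitz function. The latter risk tends to $\mathcal R^*(P)$, because Lipschitz functions are dense in $L^1(P_X)$. The loss is bounded by $2$, so consistency follows.

**Step 3: necessity.** Suppose $rn\le2K-2$, and take distinct points $x_1,\dots,x_r$. Put $\psi_i(z)=z^i(z-1)$ for $1\le i<r$, and $\psi_r=-\sum_{i<r}\psi_i$. For small $\tau>0$ and $z=0,\dots,2K-1$, define the domains
$$P_z(x_i,y)=\frac1{2r}+\tau\psi_i(z)+\tau y\Big(z-\frac12\Big).$$
Let $\mu$ and $\mu'$ give weight $2^{2-2K}\binom{2K-1}{z}$ to $P_z$, for even and odd $z$ respectively. The probability of a given task under $P_z$ is a polynomial in $z$ of degree at most $rn\le2K-2$. Its finite difference of order $2K-1$ vanishes, so $\Lambda(\mu)=\Lambda(\mu')$. But $P_0$ and $P_1$ have the same marginal and opposite Bayes classifiers. No learner is consistent for both mixtures.

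It remains to check that $\mu,\mu'\in\mathcal M_{K,r}$. The polynomials $1/r+2\tau\psi_i$ are linearly independent, have degree at most $r$, and take equal values at $0$ and $1$. Suppose the marginals at $r$ nodes $z_1,\dots,z_r$ of the same parity were dependent. A nonzero combination of these polynomials would then vanish at all the nodes, so $F(z)=\prod_l(z-z_l)$ would satisfy $F(0)=F(1)$. If $0$ is a node, then $1$ is not, and $F(0)=0\ne F(1)$. Otherwise all nodes are at least $1$, and $|F(1)|<|F(0)|$. Both cases give a contradiction. ∎

## References

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *Conference on Learning Theory*, 2024.

F. Bachoc, L. Béthune, A. González-Sanz, and J.-M. Loubes. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335, 2023.

T. Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2, 1951.

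G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. In *Advances in Neural Information Processing Systems*, 2011.

G. Blanchard, A. A. Deshmukh, Ü. Dogan, G. Lee, and C. Scott. Domain generalization by marginal transfer learning. *Journal of Machine Learning Research*, 22, 2021. arXiv:1711.07910.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data with kernels. In *Conference on Learning Theory*, 2010.

C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704, 2025.

D. Eisenbud, M. Green, and J. Harris. Cayley–Bacharach theorems and conjectures. *Bulletin of the American Mathematical Society*, 33, 1996.

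S. L. Gordon, B. Mazaheri, Y. Rabani, and L. J. Schulman. The sparse Hausdorff moment problem, with application to topic models. arXiv:2007.08101, 2020.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

A. Horn. A characterization of unions of linearly independent sets. *Journal of the London Mathematical Society*, 30, 1955.

U. Nagel and B. Trok. Segre's regularity bound for fat point schemes. *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze*, 2020.

Y. Rabani, L. J. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *Innovations in Theoretical Computer Science*, 2014.

Z. Szabó, B. K. Sriperumbudur, B. Póczos, and A. Gretton. Learning theory for distribution regression. *Journal of Machine Learning Research*, 17, 2016.

H. Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34, 1963.

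R. A. Vandermeulen and R. Saitenmacher. Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164, 2022.

R. A. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

Y. Zhu, N. Deng, N. Shi, A. Gangrade, and C. Scott. Domain generalization under posterior drift. arXiv:2510.04441, 2025.
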